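# Sharp Threshold Exponents for Asynchronous Bayesian Learning over a Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In event-triggered gossip Langevin sampling, an agent stays silent until its squared displacement exceeds a threshold of order $k^{-\delta}$. The known bound on the resulting Kullback–Leibler (KL) error is also of order $k^{-\delta}$. We determine how far this exponent can be improved for smooth, strongly log-concave posteriors. In dimension one it cannot be improved: two agents with a Gaussian posterior can lock into an asymmetric oscillation that keeps the error at order $k^{-\delta}$. In every higher dimension, and on every connected graph, the error is at most $k^{-2\delta+o(1)}$. A second example shows that the exponent $2\delta$ is optimal on every graph.

**Keywords:** Distributed Bayesian learning, Unadjusted Langevin algorithm, Event-triggered gossip, Lower bounds, Symmetry breaking

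## 1 Introduction

When data are spread over a network, agents can sample from their joint posterior by combining local Langevin steps with exchanges of their current samples [3–5]. Communication is often the main cost of such methods. Gossip reduces it by activating one link at a time. Event-triggering, which is also used in distributed optimization [6,7], reduces it further by reusing an agent's last message until its sample has moved sufficiently far. The stale messages, however, perturb the distribution being sampled.

Bhar, Bai, George and Busart [1] combine the two mechanisms, using a constant step size $\alpha$ and thresholds of order $k^{-\delta}$. Their Theorem 2 bounds the KL error of the average sample by a transient, a term $O(k^{-\delta})$, and a bias that they estimate as $O(\alpha)$. The recent optimization bound in [7] is likewise linear in the squared triggering radius. We know of no published improvement of this exponent, and of no lower bound. For stochastic gradient Langevin dynamics, cancellation does improve the elementary error bounds [8–10], because the gradient errors are conditionally centered. Triggering errors are not centered, and they depend discontinuously on the past.

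In this paper, we show that whether triggering errors cancel depends on the parameter dimension $d$. We work in the range of iterations where the threshold term dominates the bound of [1]. The worst-case KL error in this range is as follows.

| | Upper bound | Lower bound |
|---|---|---|
| $d=1$ | $O(k^{-\delta})$ (Theorem 2) | $\Omega(k^{-\delta})$, two agents (Theorem 3) |
| $d\ge2$ | $k^{-2\delta+o(1)}$, every graph (Theorem 2) | $k^{-2\delta-o(1)}$, every graph (Theorem 4) |

The reason is symmetry. For $d=1$ the trigger is invariant under a reflection, and the agents can break this symmetry. For $d\ge2$ it is invariant under continuous rotations, and the injected noise erases any preferred direction. Our proof adapts the slow-rotation argument for the Mermin–Wagner theorem [11,12], with time in the role of space. Deforming such a transformation to respect a hard constraint has a precedent in [13]. The passage to KL divergence follows the shifted Girsanov and local error methods of [14,15]. Theorem 4 uses the third-derivative bias known from local SGD [16].

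Section 2 collects preliminaries and Section 3 describes the algorithm. Section 4 contains the four theorems, which are discussed in Section 5. Section 6 concludes, and three lemmas are proved in the Appendix.

**Notation:** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random vector. The vectors $\mathbf u_i$ form the standard basis of $\mathbb R^n$, $\mathbf 1$ is an all-ones vector, and $M=I-\mathbf 1\mathbf 1^\top/n$. For $w=(w_1,\dots,w_n)\in(\mathbb R^d)^n$, let $\bar w=\frac1n\sum_iw_i$ and $\tilde w=Mw$. Network matrices act on the agent index, and rotations of $\mathbb R^d$ act on every block.

## 2 Preliminaries

### 2.1 Bayesian inference framework

There are $n\ge2$ agents. Agent $i$ holds an energy $E_i:\mathbb R^d\to\mathbb R$, formed from its likelihood and its share of the prior. The posterior is $p^*\propto e^{-E}$, where $E=\sum_iE_i$. As in [1], the error at tick $k$ is
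$$F_k=\mathrm{KL}\big(\mathrm{Law}(\bar w(k))\,\|\,p^*\big).$$

### 2.2 Standard tools

Besides Pinsker's inequality and the chain rule, we use four facts.

**(T1)** If $E$ is $m$-strongly convex and $\psi$ is $1$-Lipschitz, then $|\int\psi\,d(p-p^*)|^2\le\frac2m\mathrm{KL}(p\|p^*)$. This follows from Talagrand's inequality [17].

**(T2)** Let $\nabla E$ be Lipschitz and $dY=(-\nabla E(Y)+u_t)dt+\sqrt2\,dB$, with $u$ progressively measurable and $Y_0\sim p^*$. Girsanov's theorem [18] gives $\mathrm{KL}(\mathrm{Law}(Y_T)\|p^*)\le\frac14\int_0^T\|u_t\|_2^2\,dt$.

**(T3)** We have $|\mathbb E_Pf-\mathbb E_{P'}f|^2\le2(\mathbb E_P|f|^2+\mathbb E_{P'}|f|^2)\,\mathrm{KL}(P\|P')$. This follows from Cauchy–Schwarz and $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$.

**(T4)** Let $dZ=b_tdt+\sqrt2\,dW$ be an Itô process with square-integrable drift. If $Z$ is adapted to a smaller filtration $(\mathcal G_t)$, then $dZ=\mathbb E[b_t|\mathcal G_t]dt+\sqrt2\,dB$ for a $(\mathcal G_t)$-Brownian motion $B$. This is the innovation theorem [18].

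## 3 Asynchronous Gossip with Event-triggering

### 3.1 Gossip protocol

At each tick, a uniformly random agent picks a uniformly random neighbor. Call the pair $\mathcal A_k=\{i_k,j_k\}$, and set
$$p_i=\mathbb P(i\in\mathcal A_k),\qquad \mathcal L_k=(\mathbf u_{i_k}-\mathbf u_{j_k})(\mathbf u_{i_k}-\mathbf u_{j_k})^\top,\qquad\bar{\mathcal L}=\mathbb E\mathcal L_k.$$
Let $\hat w_i$ be the last sample transmitted by agent $i$. The update is
$$w(k+1)=w(k)-\beta\mathcal L_k\hat w(k)+g(k),\tag{1}$$
where the local increment is
$$g_i(k)=1_{\{i\in\mathcal A_k\}}\Big(-\frac{n\alpha}{p_i}\nabla E_i(w_i(k))+\sigma z_i(k)\Big),\qquad\sigma=n\sqrt\alpha,$$
and the $z_i(k)$ are independent standard Gaussian vectors.

The gradient coefficient printed in [1] is $n\alpha/(2p_i)$, which gives mean drift $-\nabla E/2$. We use $n\alpha/p_i$, as the same authors do in [2]. The printed recursion is (1) with each $E_i$ halved.

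### 3.2 Event-triggering mechanism

Let $\tau_i(k)$ count the activations of agent $i$ before tick $k$. Its triggering radius is defined by
$$\rho_i(k)^2=\mu_i(\tau_i(k)+1)^{-\delta_i},\qquad\mu_i,\delta_i>0.$$
An active agent *transmits at time $k+1$* if
$$|w_i(k+1)-\hat w_i(k)|>\rho_i(k+1).\tag{2}$$
In that case $\hat w_i(k+1)=w_i(k+1)$, and otherwise $\hat w_i$ is unchanged. In [1] the test is made at the agent's next activation. This gives the same samples, since $w_i$ does not move and $\hat w_i$ is not used in between.

The initial value $w(0)=\hat w(0)$ is deterministic. The error $e=w-\hat w$ always satisfies $|e_i|\le\rho_i$. The state $X_k=(w(k),\hat w(k),\tau(k))$ is a Markov chain, and $\mathcal F_k$ denotes the history before tick $k$.

## 4 Results

### 4.1 Consensus and average dynamics

Equation (1) gives
$$\tilde w(k+1)=(I-\beta\mathcal L_k)\tilde w(k)+\beta\mathcal L_ke(k)+Mg(k),\tag{3}$$
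$$\bar w(k+1)=\bar w(k)-\alpha\big(\nabla E(\bar w(k))+\zeta_k-\xi_k\big)+\sqrt{2\alpha}\,\bar z_k.\tag{4}$$
Here $\bar z_k$ is standard Gaussian and independent of $(\mathcal F_k,\mathcal A_k)$, and
$$\zeta_k=\sum_i\big(\nabla E_i(w_i(k))-\nabla E_i(\bar w(k))\big),\qquad \xi_k=\sum_i\Big(1-\frac{1_{\{i\in\mathcal A_k\}}}{p_i}\Big)\nabla E_i(w_i(k)).$$
Note that $\mathbb E[\xi_k|\mathcal F_k]=0$.

Deleting the gradients from (1) defines the *free chain*. Its transition kernel commutes with a common rotation or translation of all $w_i$ and $\hat w_i$.

### 4.2 Assumptions and Conditions

The following hold throughout.

**Assumption 1.** Each $E_i$ is $C^3$ with bounded second and third derivatives, and $E$ is $m$-strongly convex for some $m>0$.

**Assumption 2.** The graph is undirected and connected.

**Condition 1.** Fix $\delta\in(0,1)$ with $\delta\le\min_i\delta_i$. The horizon $K$ is sufficiently large, and
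$$\frac{\log^2K}{K}\le\alpha\le h^2,\qquad h:=K^{-\delta/2}.$$

**Condition 2.** The fusion weight $\beta\in(0,1)$ is fixed.

Condition 1 says that the transient has died out and that $K^{-\delta}$ is still at least $\alpha$. For a given small $\alpha$, it covers the ticks from about $\alpha^{-1}\log^2(1/\alpha)$ to $\alpha^{-1/\delta}$.

Constants $c,C>0$ may depend on all fixed data, but not on $K$ or $\alpha$. All $o(\cdot)$ terms refer to $K\to\infty$ and are uniform in $\alpha$. In the proofs, $\Lambda=\lceil K^\varepsilon\rceil$ for an arbitrary fixed $\varepsilon\in(0,\delta/40)$, so that $\Lambda^{20}h\to0$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(K^{-q})$ for every $q$. We take union bounds over polynomially many such events without comment.

By a Chernoff bound, there is $C_0$ such that w.o.p. $\rho_i(k)\le C_0h$ for all $i$ and all $k\ge K/8$. Call a state *regular* if
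$$|e_i|\le\rho_i\le C_0h\ \text{ for all } i,\qquad|\tilde w|\le\Lambda h.$$

### 4.3 Consensus analysis

Lemma 1 in the Appendix shows that the consensus error is $O(h)$. For $d\ge2$, its predictable part is much smaller. Set
$$N=\lceil\Lambda^{13}h^2/\alpha\rceil,\qquad N_*=2N\Lambda.$$
Then $h^2\le\alpha N_*\le4\Lambda^{14}h^2\le h$ and $N_*=o(K)$.

**Theorem 1.** *If $d\ge2$ and $K/4\le k\le K$, then*
$$\big\|\mathbb E[\tilde w(k+N_*)\,|\,\mathcal F_k]\big\|_2\le Ch\sqrt{\alpha N_*}\le C\Lambda^7h^2.$$

**Proof.** In Steps 1–4, $X$ is the free chain started at time $0$ from a regular state. All estimates are uniform in that state. Fix a coordinate plane, let $R_k$ rotate it by the angle $\pi\min(k/N,1)$, and put $Q=R_N$. We construct a process $X'$ that has nearly the law of $X$, but ends at a translate of $QX_{2N}$.

*Step 1: rotating without changing any transmission.* For an active agent $i$ with partner $j$, the vector tested in (2) is
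$$y_i=b_i+\sigma z_i(k),\qquad b_i=e_i(k)-\beta(\hat w_i(k)-\hat w_j(k)).$$
Call a transmission *clean* if $|y_i|\ge\rho_i(k+1)+2\sigma/\Lambda$. Choose a smooth $\chi_i:\mathbb R^d\to[0,1]$, with $|\nabla\chi_i|\le2\Lambda/\sigma$, that equals $1$ on clean values and $0$ where $|y|\le\rho_i(k+1)+\sigma/\Lambda$.

Let $\kappa_i(k)\le k$ be the time of the last clean transmission of agent $i$. Let $t_i(k)$ be the last $t\le k$ with $i\in\mathcal A_{t-1}$. Both are $0$ if no such time exists. The *pivot* $J(k)$ is the agent with the smallest $\kappa_i(k)$, with ties broken by index.

Start from $X'_0=X_0$ and use the same active pairs. We maintain
$$\hat w_i'(k)=R_k\hat w_i(k)+a_k+r_i(k),\qquad e_i'(k)=R_{t_i(k)}e_i(k),\tag{5}$$
where $a_0=r_i(0)=0$. Define
$$a_{k+1}=a_k-(R_{k+1}-R_k)\hat w_{J(k)}(k),$$
$$r_i^-(k)=r_i(k)-(R_{k+1}-R_k)\big(\hat w_i(k)-\hat w_{J(k)}(k)\big).$$
Then $\hat w_i'(k)=R_{k+1}\hat w_i(k)+a_{k+1}+r_i^-(k)$. For an inactive agent, set $r_i(k+1)=r_i^-(k)$. For an active agent, set $w_i'(k+1)=\hat w_i'(k)+y_i'$, where
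$$y_i'=R_{k+1}y_i-\chi_i(y_i)r_i^-(k),\qquad r_i(k+1)=(1-\chi_i(y_i))\,r_i^-(k).\tag{6}$$
We update $X'$ by this rule as long as
$$|r_i^-(k)|\le\Lambda^5h/N\quad\text{and}\quad k-t_i(k)\le\Lambda\qquad\text{for all }i.\tag{7}$$
Once this $\mathcal F_k$-measurable condition fails, $X'$ follows the free dynamics with the original noise.

Since $h/N\le\Lambda^{-13}\sigma$, condition (7) gives $|r_i^-|<\sigma/\Lambda$. If $\chi_i(y_i)=0$, then $|y_i'|=|y_i|$. Otherwise both norms exceed the radius. The two processes therefore make the same transmission decisions, and (6) preserves (5).

*Step 2: the entropy cost.* The process $X'$ is the free recursion driven by $z_i'=(y_i'-b_i')/\sigma$, where $b_i'$ is computed from $X_k'$. By (5),
$$b_i'-R_{k+1}b_i=(R_{t_i(k)}-R_{k+1})e_i(k)-\beta(r_i^--r_j^-).$$
Under (7), this has norm at most $C\Lambda^5h/N$. Hence, given $\mathcal F_k$ and $\mathcal A_k$, we have $R_{k+1}^{-1}z_i'=z_i+v(z_i)$, where $\nabla v$ has rank at most one and
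$$|v|+|\nabla v|\le\frac{C\Lambda^6h}{N\sigma}=o(1).$$
The map $z\mapsto z+v(z)$ is a diffeomorphism. A change of variables and Gaussian integration by parts show that the conditional divergence of $z_i'$ from the standard Gaussian is
$$\mathbb E\Big[\tfrac12|v|^2+\operatorname{div}v-\log(1+\operatorname{div}v)\Big]\le\frac{C\Lambda^{12}h^2}{N^2\alpha}.$$
Sum over the two active agents and the $2N$ ticks. The chain rule, convexity and data processing give
$$\mathrm{KL}\big(\mathrm{Law}(X'_{2N})\,\|\,\mathrm{Law}(X_{2N})\big)\le\frac{C\Lambda^{12}h^2}{N\alpha}\le\frac C\Lambda.\tag{8}$$

*Step 3: the rotation succeeds.* The map $y\mapsto y+2(\sigma/\Lambda)y/|y|$ is injective, does not decrease volume, and turns transmitting values into clean ones. Where $|z_i|\le\Lambda$, it lowers the conditional density of $y_i$ by a factor of at most $e^4$. At each tick, an unclean transmission of agent $i$ with $|z_i|\le\Lambda$ is therefore at most $e^4$ times as likely as a clean one. After any stopping time, the former occurs first with probability at most $e^4/(1+e^4)$. Since all $|z_i|\le\Lambda$ w.o.p., we conclude that w.o.p., up to time $2N$,
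$$\text{any $\Lambda$ consecutive transmissions of an agent include a clean one.}\tag{9}$$

A clean transmission resets $r_i$ to zero, so
$$|r_i^-(k)|\le\frac\pi N\sum_{\ell=\kappa_i(k)}^k|\hat w_i(\ell)-\hat w_{J(\ell)}(\ell)|.$$
For each pivot $j\ne i$ in this sum, let $\ell_j$ be its last occurrence. By the choice of pivot, neither $i$ nor $j$ transmits cleanly in $(\kappa_i(k),\ell_j]$. By (9), the interval $[\kappa_i(k),\ell_j]$ splits into at most $2\Lambda$ pieces on which $\hat w_i$ and $\hat w_j$ are constant. By Lemma 2, the sum of $|\hat w_i-\hat w_j|$ over each piece is at most $2\Lambda^3h$. Thus $|r_i^-(k)|\le C\Lambda^4h/N$. Activation gaps have geometric tails, so (7) holds w.o.p. for all $k<2N$.

Next take $\Lambda$ consecutive blocks of $\lfloor N/\Lambda\rfloor$ ticks in $[N,2N]$. By Lemma 1, w.o.p. $|\tilde w|\le2\Lambda h$ throughout. On this event, if agent $i$ is silent during a block, then $\bar w=\hat w_i+e_i-\tilde w_i$ moves by at most $C\Lambda h$. But the increment of $\bar w$ over a block is Gaussian with coordinate variance at least $\Lambda^{12}h^2$. It is that small with probability $O(\Lambda^{-5})$.

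Hence, with probability $1-o(1)$, every agent transmits in every block. By (9), each then transmits cleanly after time $N$. As $R_k$ is constant from time $N$ on, every $r_i$ becomes zero and stays zero. Therefore
$$\mathbb P\big(X'_{2N}=QX_{2N}+a_{2N}\big)=1-o(1),\tag{10}$$
where the motion acts on $w$ and $\hat w$ and leaves $\tau$ unchanged.

*Step 4: iteration.* Let $f_j(x)$ be the mean of $\tilde w(2Nj)$ for the free chain started at $x$. Let $\varphi_j$ equal $f_j$ on regular states and zero elsewhere, and put $S_j=\sup|\varphi_j|$. Then $S_0\le\Lambda h$ and $\varphi_j(Qx+a)=Q\varphi_j(x)$. From (8), (10) and Pinsker's inequality,
$$|(I-Q)\,\mathbb E\varphi_j(X_{2N})|\le o(1)\,S_j.$$
The matrix $(I-Q)/2$ projects onto the chosen plane. Since $d\ge2$, the coordinate planes span $\mathbb R^d$, and so $|\mathbb E\varphi_j(X_{2N})|\le S_j/2$.

By Lemma 1, $X_{2N}$ is regular w.o.p. and $|f_j(X_{2N})|\le|\tilde w(2N)|+Ch$. The Markov property now gives $S_{j+1}\le S_j/2+h^3$. Hence $S_\Lambda\le h^2$.

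*Step 5: restoring the gradients.* Given $\mathcal F_k$, the divergence of the next $N_*$ ticks of the true chain from those of the free chain is at most
$$C\alpha\sum_{\ell=k}^{k+N_*-1}\mathbb E[1+|w(\ell)|^2\,|\,\mathcal F_k].$$
By Lemma 1, this has $L^2$ norm at most $C\alpha N_*$. On the event that $X_k$ is regular, the conditional second moment of $\tilde w(k+N_*)$ has $L^2$ norm at most $Ch^2$ under either chain. On that event, (T3), Cauchy–Schwarz and Step 4 give the bound $h^2+Ch\sqrt{\alpha N_*}$. Since $X_k$ is regular w.o.p., the complement contributes $o(h^2)$ by Hölder's inequality. ∎

### 4.4 Convergence analysis

**Theorem 2.** *For every $d\ge1$, $F_K\le CK^{-\delta}$. For $d\ge2$,*
$$F_K\le K^{-2\delta+o(1)}.$$

**Proof.** Realize the vectors $\sqrt\alpha\,\bar z_k$ as increments of a Brownian motion $W$, using independent bridges. Include its path up to time $k\alpha$ in $\mathcal F_k$. For $k\alpha\le t<(k+1)\alpha$, interpolate (4) by
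$$Z_t=\bar w(k)-(t-k\alpha)\big(\nabla E(\bar w(k))+\zeta_k-\xi_k\big)+\sqrt2\,(W_t-W_{k\alpha}).$$
Let $\mathcal G_t$ be generated by $\mathcal F_k$ and $(Z_s)_{s\le t}$. By (T4), $dZ=(-\nabla E(Z)+\eta_t)dt+\sqrt2\,dB$, where
$$\eta_t=\big[\nabla E(Z_t)-\nabla E(\bar w(k))\big]+\mathbb E[\xi_k|\mathcal G_t]-\zeta_k.$$
We estimate the three terms for $\lfloor K/2\rfloor\le k<K$, using Lemma 1 throughout.

The first term has $L^2$ norm $O(\sqrt\alpha)$. By Taylor's formula, its mean given $\mathcal F_k$ has $L^2$ norm $O(\alpha)$.

The second term has mean zero given $\mathcal F_k$. It is small because the Gaussian noise hides the random gradient, as in [8,9]. Given $\mathcal F_k$, we have $|\xi_k|\le G:=C(1+|w(k)|)$. Comparison with a Brownian path bounds the mutual information between $\xi_k$ and the observed path by $\alpha G^2/4$. Applying (T3) to the posterior and prior laws of $\xi_k$ gives $\|\mathbb E[\xi_k|\mathcal G_t]\|_2^2\le\alpha\,\mathbb EG^4\le C\alpha$.

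The third term has $L^2$ norm $O(h)$. With $k'=k-N_*$,
$$\zeta_k=\sum_i\nabla^2E_i(\bar w(k'))\,\tilde w_i(k)+O\big(|\tilde w(k)|^2+|\tilde w(k)|\,|\bar w(k)-\bar w(k')|\big).$$
By (4), $\|\bar w(k)-\bar w(k')\|_4\le C\sqrt{\alpha N_*}$. For $d\ge2$, Theorem 1 therefore gives $\|\mathbb E[\zeta_k|\mathcal F_{k'}]\|_2\le Ch\sqrt{\alpha N_*}$.

Now apply Lemma 3 on $[\alpha\lfloor K/2\rfloor,\alpha K]$. This interval has length at least $\frac12\log^2K$, so the exponential term in the lemma is $o(h^4)$. In every dimension $\|\eta_t\|_2\le Ch$, so we may take $\theta=1/2$ and $a=Ch$. This gives $F_K\le Ch^2$.

For $d\ge2$, take $\theta=\alpha(N_*+1)$. Then $\mathcal G_{t-\theta}\subset\mathcal F_{k'}$, and the estimates above again allow $a=Ch$. Hence $F_K\le C\Lambda^{14}h^4\log K$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

### 4.5 Lower bound in dimension one

Take $n=2$, $d=1$ and
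$$E_1(w)=\tfrac38w^2,\qquad E_2(w)=\tfrac18w^2,\qquad\mu_1=1,\qquad\mu_2=\tfrac94,\qquad\delta_1=\delta_2=\delta.\tag{11}$$
The posterior is standard Gaussian. The radii are $h_k$ and $\frac32h_k$, where $h_k=(k+1)^{-\delta/2}$.

**Theorem 3.** *There is $\beta_0<3/4$ with the following property. For every $\beta\in(\beta_0,3/4)$ and $\delta\in(0,1)$, there are an initial state and a constant $c>0$, independent of $\alpha$ and $K$, such that (11) satisfies*
$$F_K\ge cK^{-\delta}\qquad\text{whenever $K$ is large and}\quad\frac{\log^2K}K\le\alpha\le\frac{cK^{-\delta}}{\log K}.$$

**Proof.** Put $x=(w_1-w_2)/2$. Call $k$ a *reset* if $\hat w(k)=w(k)$, and call $r=x(k)/h_k$ its amplitude. We show that the amplitudes remain in $[0.99,1.31]$ and that this forces $x$ to have a positive time average.

*Step 1: the unperturbed dynamics.* At a reset, translate so that $\bar w=0$. For now take $\beta=3/4$ and $g=0$, and freeze the radii. With $a=\hat w_1$ and $b=-\hat w_2$, one tick replaces $x$ by $x-\frac34(a+b)$. The agents then test $|x-a|$ and $|x-b|$.

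Use units in which $x=a=b=32$ initially, so that the radii are $32/r$ and $48/r$. Below are three itineraries to the next reset. Each entry shows the new $x$ and the two tested distances, and an underlined distance causes a transmission.
$$\begin{array}{ll}
\text{I:}&-16\,(\underline{48},\underline{48}^*),\quad 8\,(24,24),\quad 32\,(\underline{48},\underline{48}^*);\\[3pt]
\text{II:}&-16\,(\underline{48},48^*),\quad -28\,(12,\underline{60}),\quad 5\,(21,33),\quad 38\,(\underline{54},\underline{66});\\[3pt]
\text{III:}&-16\,(\underline{48},\underline{48}^*),\quad 8\,(24,24),\quad 32\,(\underline{48},48^*),\quad 20\,(12,36),\quad 8\,(24,24),\\
&-4\,(\underline{36},12),\quad 11\,(15,27),\quad 26\,(30,42),\quad 41\,(\underline{45},\underline{57}).
\end{array}$$
For $r\in[1.01,1.31]$, itinerary I occurs and all its comparisons are strict. For $r\in[0.99,1.01]$, the starred comparisons are borderline. The list covers all their outcomes, and every unstarred comparison is strict.

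*Step 2: stability.* Now allow local increments of size at most $\gamma h_k$ and relative changes of at most $\gamma$ in the radii. An itinerary consists of at most nine affine steps, and the strict comparisons have a uniform margin. If $|\beta-3/4|$ and $\gamma$ are small, one of the three itineraries therefore still occurs, with values changed by $O(|\beta-3/4|+\gamma)$. Moreover, I requires $r\ge0.995$, while II and III require $r\le1.01$.

Itinerary I maps $r$ to $(2\beta-1)(4\beta-1)r+O(\gamma)$. For $\beta$ slightly below $3/4$, the multiplier lies in $(0.999,1)$. Fix such a $\beta$, and then choose $\gamma$ so small that I maps $[0.995,1.31]$ into $[0.99,1.31]$. Itineraries II and III multiply $r$ by approximately $38/32$ and $41/32$. Both end in $[1.17,1.30]$, so both are followed by I. Thus $[0.99,1.31]$ is invariant.

Sum $x$ over an itinerary, including its initial value and excluding its final one. In the units of Step 1, the three sums are $24$, $-7$ and $117$. Joining each II to the following I gives the sum $-7+24\cdot\frac{38}{32}=21.5$. The perturbed trajectory thus splits into groups of at most nine ticks, and a group starting at time $k$ satisfies
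$$\sum_{\ell\in\text{group}}x(\ell)\ge\tfrac12h_k,\qquad\max_{\ell\in\text{group}}|x(\ell)|\le2h_k.\tag{12}$$

*Step 3: entering the invariant set.* Fix $k_0$ such that $h_{k+9}\ge(1-\gamma)h_k$ for all $k\ge k_0$, and set
$$w_1(0)=-w_2(0)=1.2\,h_{k_0}(1-2\beta)^{-k_0}.$$
Suppose $g=0$. While both agents transmit, each tick multiplies $x$ by $1-2\beta\in(-\frac12,0)$. Since $h_{k-1}\le2h_k$, this gives $|x(k)|\ge1.2h_k$ for $k\le k_0$. The jump at time $k$ is at least $3|x(k)|>\frac32h_k$. So both agents do transmit at all times $1,\dots,k_0$, and $k_0$ is a reset of amplitude $1.2$.

Let $\Omega$ be the event that $|g(k)|\le\gamma h_{2K}$ for all $k\le2K$. If $\alpha\le ch^2/\log K$ with $c$ small, Gaussian tails and Lemma 1 give $\mathbb P(\Omega^c)=O(K^{-2})$. On $\Omega$, time $k_0$ is a reset of amplitude $1.2+o(1)$, and (12) applies from then until time $K$.

*Step 4: the bias.* Equation (4) reads $\bar w(k+1)=(1-\alpha)\bar w(k)-\frac\alpha2x(k)+\sqrt{2\alpha}\,\bar z_k$. Hence
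$$\mathbb E\bar w(K)=-\tfrac12\,\mathbb E\sum_{k<K}\omega_kx(k),\qquad\omega_k=\alpha(1-\alpha)^{K-1-k}.$$
The weights sum to $1-o(1)$ and vary by a factor $1+O(\alpha)$ within a group. By (12), on $\Omega$ each complete group contributes at least $h_K/20$ times its total weight. The first $k_0$ ticks and the last incomplete group contribute $O(\alpha)$. By Cauchy–Schwarz and Lemma 1, $\Omega^c$ contributes $O(1/K)$. Thus $\mathbb E\bar w(K)\le-h_K/50$, and (T1) finishes the proof. ∎

### 4.6 Lower bound in every dimension

Define $V$ by $V(0)=V'(0)=0$ and $V''(x)=2+\arctan x$. Give every agent the energy $E_i(w)=\frac1n\sum_{l=1}^dV(w^l)$, where the $w^l$ are the coordinates of $w$. Assumption 1 holds.

**Theorem 4.** *For these energies, take any connected graph, any $d\ge1$, any $\beta\in(0,1)$, any $\mu_i>0$ and any initial state. If all $\delta_i=\delta$, then*
$$\max_{K\le k\le2K}F_k\ge K^{-2\delta-o(1)}.$$

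**Proof.** We first show that
$$\frac1K\sum_{k=K}^{2K-1}\mathbb E|\tilde w(k)|^2\ge c\Lambda^{-16}h^2.\tag{13}$$
Let $\ell_1=\lfloor h^2/(\alpha\Lambda^4)\rfloor$ and $\ell_2=\lfloor h^2/(\alpha\Lambda^{16})\rfloor$. The most recent noise injection gives $\mathbb E|\tilde w(k)|^2\ge\alpha$, which proves (13) if $\ell_2=0$. So assume $\ell_2\ge1$.

Put $U(k)=|Me(k)|+|M\hat w(k)|\ge|\tilde w(k)|$. By (1),
$$\beta\bar{\mathcal L}\hat w(k)=\tilde w(k)-\mathbb E[\tilde w(k+1)|\mathcal F_k]+O\big(\alpha(1+|w(k)|)\big).$$
Connectivity then gives $\|U(k)\|_2\le C(\|\tilde w(k)\|_2+\|\tilde w(k+1)\|_2+\alpha)$. Since $\alpha^2=o(\Lambda^{-16}h^2)$, it suffices to prove the analogue of (13) for $U$ on $[K,2K-2]$.

On this window, all radii are at least $c_0h$ for some $c_0>0$. We work on the w.o.p. event on which Lemma 2 holds, $|w|\le\Lambda$, and every sum of at most $\ell_1$ consecutive increments $g(k)$ has norm at most $h/\Lambda$. Partition the window into maximal intervals on which $\hat w$ is constant. For such an interval $[k_1,k_2)$, write $A=k_2-k_1$ and $D=|M\hat w(k_1)|$.

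*Short intervals ($A\le\ell_1$).* Discard any short interval at either end of the window, which loses $o(K)$ ticks. Let $y(k)=w(k)-\hat w(k_1)$, so that $y=e$ on $[k_1,k_2)$. Transmissions occur at both endpoints. Hence $y_i(k_1)=0$ for some $i$, and $|y_j(k_2)|>c_0h$ for some $j$. The average $\bar y$ changes by $o(h)$, so $|My|\ge c_0h/3$ at one of the endpoints.

Each fusion step moves $y$ by at most $2D$. Thus $|My|\ge c_0h/6$ within $c_0h/(16D)$ ticks of that endpoint. If $D\ge c_0h/32$, then $U\ge ch$ on the whole interval. Otherwise, Lemma 2 gives $AD\le C\Lambda^3h$, so these ticks form a fraction at least $c\Lambda^{-3}$ of the interval. In both cases, $\sum U(k)^2\ge c\Lambda^{-3}h^2A$ over the interval.

*Long intervals ($A>\ell_1$).* Lemma 2, applied to the first $\ell_1$ ticks, gives $D\le C\Lambda^7\alpha/h$. Suppose $k$ and $k+\ell_2$ both lie in the interval, as they do for all but a fraction $o(1)$ of its ticks. The fusion and gradient terms between these times total at most
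$$C\ell_2(D+\alpha\Lambda)\le C\Lambda^{-1}\sqrt{\alpha\ell_2}.$$
Hence $\tilde w(k+\ell_2)-\tilde w(k)=G_k+o(\sqrt{\alpha\ell_2})$, where $G_k$ is $M$ applied to the noise injected during those $\ell_2$ ticks. If $|G_k|>c_1\sqrt{\alpha\ell_2}$ for a fixed $c_1>0$, it follows that $U(k)+U(k+\ell_2)\ge c\Lambda^{-8}h$.

The vector $G_k$ is defined for every $k$. Given only the active pairs, it is a centered Gaussian with second moment at least $\alpha\ell_2$. For small $c_1$, the number $N_0$ of ticks in the window with $|G_k|\le c_1\sqrt{\alpha\ell_2}$ therefore has mean at most $K/2$. Combining both kinds of interval, w.o.p.
$$\sum_kU(k)^2\ge c\Lambda^{-16}h^2\big(K-o(K)-N_0\big).$$
Taking expectations proves (13).

We now convert disagreement into bias. The function $\psi(w)=\sum_lV'(w^l)$ is Lipschitz and convex, and $\int\psi\,dp^*=0$. On the ball of radius $\Lambda$, its Hessian is at least $(1+\Lambda^2)^{-1}I$. Hence
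$$\Gamma_k:=\frac1n\sum_i\psi(w_i(k))-\psi(\bar w(k))\ge c\Lambda^{-2}|\tilde w(k)|^2\,1_{\{|w(k)|\le\Lambda\}}.$$
Summing (4) over coordinates and ticks gives
$$\frac1K\sum_{k=K}^{2K-1}\mathbb E\Gamma_k=-\frac1K\sum_{k=K}^{2K-1}\mathbb E\psi(\bar w(k))-\frac{\mathbf 1^\top\mathbb E[\bar w(2K)-\bar w(K)]}{\alpha K}.$$
By (13) and Lemma 1, the left side is at least $c\Lambda^{-18}h^2$. By (T1) and $\alpha K\ge1$, the right side is at most $C\max_{K\le k\le 2K}\sqrt{F_k}$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

## 5 Discussions

For $d\ge2$, Theorem 2 reaches KL accuracy $\epsilon$ after $\epsilon^{-1/(2\delta)-o(1)}$ ticks, whereas the rate in [1] calls for $\epsilon^{-1/\delta}$. The triggering rule and the thresholds are unchanged. Theorem 4 shows that no graph and no fixed fusion weight admits a better worst-case exponent.

The dependence on dimension has two consequences for design.

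- **A dummy coordinate can square the error.** For a scalar parameter $w$, append a coordinate $u$, use the energies $E_i(w)+u^2/(2n)$, and trigger on the Euclidean norm. By Theorem 2 and data processing, the first coordinate has error at most $K^{-2\delta+o(1)}$. For example (11), the error without the dummy coordinate is of order $K^{-\delta}$.
- **Triggering each coordinate separately loses the improvement.** Independent copies of (11) then have error of order $K^{-\delta}$ in every dimension.

Both examples have Lipschitz gradients and strongly log-concave posteriors, so they satisfy the log-Sobolev inequality assumed in [1]. The gradient moment bounds used there hold along the iterates, by Lemma 1. Example (11) also meets the fusion condition of [1], which for two agents is $\beta(1-\beta)<1/4$.

Our upper bound needs strong convexity and bounded third derivatives, which [1] does not assume. We have not tracked how its constants depend on $n$, $d$ or the graph.

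## 6 Conclusions and future work

We have determined the worst-case threshold exponent of event-triggered gossip Langevin sampling for smooth, strongly log-concave posteriors. It is $\delta$ in dimension one and $2\delta$ in every higher dimension. It remains open whether Theorem 2 holds under a log-Sobolev inequality alone, and whether the scalar obstruction occurs for larger networks or for $\beta\le1/2$.

## Appendix

**Lemma 1.** *Fix $q\ge2$.*

*(a) The true chain satisfies $\sup_k\|w(k)\|_q\le C_q$, and $\|\tilde w(k)\|_q\le C_qh$ for $k\ge K/4$.*

*(b) The free chain started with $|e_i|\le\rho_i\le C_0h$ satisfies $\|\tilde w(k)\|_q\le|\tilde w(0)|+C_qh$. If the initial state is regular, then $\|\tilde w(k)\|_q\le C_qh$ for $k\ge\Lambda$, and w.o.p. $|\tilde w(k)|\le2\Lambda h$ for all $k\le K$.*

**Proof.** Let $\Phi_{k,\ell}=(I-\beta\mathcal L_{k-1})\cdots(I-\beta\mathcal L_\ell)M$. Its operator norm is at most $1$, and
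$$\mathbb E(I-\beta\mathcal L_k)^2=I-2\beta(1-\beta)\bar{\mathcal L}.$$
By connectivity, there is $\lambda\in(0,1)$ with $\mathbb E\|\Phi_{k,\ell}\|_{\rm op}^q\le\mathbb E\|\Phi_{k,\ell}\|_{\rm F}^2\le n\lambda^{k-\ell}$. Unroll (3). Since $\Phi_{k,\ell+1}$ is independent of the forcing at tick $\ell$,
$$\|\tilde w(k)-\Phi_{k,0}\tilde w(0)\|_q\le C\sum_{\ell<k}\lambda^{(k-\ell-1)/q}\big(\|e(\ell)\|_q+\|g(\ell)\|_q\big).\tag{14}$$
For the free chain the right side is at most $C_qh$. Together with Markov's inequality, this proves (b).

For (a), put $u_k=\max_{\ell\le k}\|w(\ell)\|_q$, which is finite. The radii are bounded, so (14) gives $\|\tilde w(k)\|_q\le C(1+\alpha u_k)$.

If $\mathbb E[Y'|Y]=0$, then $\|Y+Y'\|_q^2\le\|Y\|_q^2+(q-1)\|Y'\|_q^2$. Indeed, $t\mapsto\|Y+tY'\|_q^2$ has derivative zero at $0$ and second derivative at most $2(q-1)\|Y'\|_q^2$. Apply this to (4), with $y_k=\|\bar w(k)-\arg\min E\|_q$. For small $\alpha$, strong convexity gives
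$$\begin{aligned}y_{k+1}^2&\le\big((1-m\alpha)y_k+C\alpha(1+\alpha u_k)\big)^2+C\alpha(1+\alpha u_k^2)\\&\le(1-m\alpha)y_k^2+C\alpha(1+\alpha u_k^2).\end{aligned}$$
Hence $u_k^2\le C(1+\alpha u_k^2)$, and so $u_k\le C_q$. Finally, $\|e(\ell)\|_q+\|g(\ell)\|_q$ is bounded for all $\ell$ and is at most $C_qh$ for $\ell\ge K/8$. Substituting this in (14) completes the proof. ∎

**Lemma 2.** *Consider the true chain on $[K,2K]$, or the free chain on $[0,K]$ started from a regular state. W.o.p., for all $i,j$ and every interval of $A$ ticks on which $\hat w_i$ and $\hat w_j$ are both constant,*
$$A\,|\hat w_i-\hat w_j|\le\Lambda^3(h+\alpha A).$$

**Proof.** Fix $i,j$ and a starting time $k_0$, and condition on $\mathcal F_{k_0}$. Write $\hat w_i(k_0)-\hat w_j(k_0)=Dv$ with $D\ge0$ and $|v|=1$. We may assume $D>\Lambda^3\alpha$, since otherwise there is nothing to prove. Choose $b\perp\mathbf 1$ with $\bar{\mathcal L}b=\mathbf u_i-\mathbf u_j$, and put
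$$Y_k=\sum_lb_l\langle v,w_l(k)\rangle,\qquad\text{so that}\quad|Y_k|\le C|\tilde w(k)|.$$

Let $\nu\ge k_0$ be the first time at which $\hat w_i$ or $\hat w_j$ has changed, the window has ended, or one of the following bounds fails: $|\tilde w|\le2\Lambda h$, $\max_l\rho_l\le C_0h$, and, for the true chain, $|w|\le\Lambda$. For $k_0\le k<\nu$, equation (1) gives
$$\mathbb E[Y_{k+1}-Y_k|\mathcal F_k]\le-\beta D+C\alpha\Lambda\le-\beta D/2.$$
At such times, $|Y_k|\le C\Lambda h$ and $|Y_{k+1}|\le C\Lambda h+C\sigma|z(k)|$. The expected maximum of $|z|$ over the window is $O(\sqrt{\log K})$. Optional stopping therefore yields
$$\mathbb E[\nu-k\,|\,\mathcal F_k]\le C\Lambda h/D\qquad\text{on }\{\nu>k\}.$$
Applying Markov's inequality on $\Lambda$ successive blocks gives $\mathbb P(\nu-k_0>C\Lambda^2h/D)\le2^{-\Lambda}$. The auxiliary bounds hold w.o.p. throughout the window, by Lemma 1 and the choice of $C_0$. A union bound over $i,j,k_0$ completes the proof. ∎

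**Lemma 3.** *Let $T\ge1$ and $0<\theta\le1/2$. Suppose that $dZ=(-\nabla E(Z)+\eta_t)dt+\sqrt2\,dB$ on $[0,T]$, in a filtration $(\mathcal G_t)_{t\ge-\theta}$, and that*
$$\|Z_0\|_2\le C,\qquad\|\eta_t\|_2\le a,\qquad\|\mathbb E[\eta_t|\mathcal G_{t-\theta}]\|_2\le a\sqrt\theta.$$
*Then $\mathrm{KL}(\mathrm{Law}(Z_T)\|p^*)\le C\big(a^2\theta\log(1/\theta)+e^{-2mT}\big)$.*

**Proof.** The variables $\eta_t-\mathbb E[\eta_t|\mathcal G_{t-\theta}]$ are orthogonal at time lags of at least $\theta$. For deterministic scalar $\phi$, it follows that
$$\Big\|\int\phi_t\eta_t\,dt\Big\|_2\le Ca\sqrt\theta\,\big(\|\phi\|_{L^1}+\|\phi\|_{L^2}\big).\tag{15}$$

On $[0,T-1]$, let $Y$ be the Langevin diffusion driven by $B$ from an independent $Y_0\sim p^*$. Then $\Delta=Z-Y$ solves $\dot\Delta=-H_t\Delta+\eta$, where $mI\preceq H_t\preceq CI$. Put $P_t=\int_0^te^{s-t}\eta_s\,ds$. By (15), $\|P_t\|_2\le Ca\sqrt\theta$. Moreover,
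$$\frac d{dt}(\Delta-P)=-H_t(\Delta-P)+(I-H_t)P.$$
Gronwall's inequality gives $\|\Delta_{T-1}\|_2\le C(e^{-mT}+a\sqrt\theta)$.

On $[T-1,T]$, continue $Y$ by
$$Y_t=Z_t-(T-t)v_t,\qquad v_t=\Delta_{T-1}+\int_{T-1}^{\min(t,\,T-\theta)}\frac{\eta_s}{T-s}\,ds.$$
Then $Y_T=Z_T$. The process $Y$ has the form required by (T2), with $u_t=0$ before time $T-1$ and
$$u_t=\nabla E(Y_t)-\nabla E(Z_t)+v_t+\eta_t1_{\{t\ge T-\theta\}}$$
afterwards. Thus $|u_t|\le C|v_t|+|\eta_t|1_{\{t\ge T-\theta\}}$. By (15),
$$\|v_t\|_2^2\le C\Big(e^{-2mT}+\frac{a^2\theta}{\max(T-t,\theta)}\Big).$$
Integrating over $[T-1,T]$ and applying (T2) proves the lemma. ∎
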